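\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Sgeo}{S_{\mathrm{geo}}}
\newcommand{\TB}{\mathrm{TH}}
\newcommand{\GB}{\mathrm{GH}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Analysis of Hyperbox Agreement on the Geometric Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative learning requires $n$ nodes, up to $t<n/3$ of them Byzantine, to agree approximately on an aggregate of their $d$-dimensional gradients. The main theorem of Cambus, Melnyk, Milentijevi\'c and Schmid (2025) states that their hyperbox algorithm converges and gives a $2\sqrt d$-approximation of the geometric median of the correct inputs. We show that two steps of its proof fail, and we give a short analysis that uses neither. It proves convergence for all parameters. It proves the ratio $2\sqrt d$ if exactly $t$ nodes are faulty, if $d=1$, or if $n-t\le 2d-2$; the last case includes the learning setting $n\le d$. A further argument gives the ratio $\sqrt d+5$ for all parameters, which settles every $d\ge25$. In the remaining case we do not obtain the stated constant.
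\end{abstract}

\section{Introduction}

Peers that train a model together must repeatedly combine their gradients. The geometric median is a natural way of doing so, since a few corrupted vectors cannot move it arbitrarily far. Without a server, however, a Byzantine peer can show its vector to some peers and hide it from others. The correct peers then need an agreement routine that brings their aggregates together and keeps them near the median of the correct inputs.

Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} propose such a routine. Each node intersects a hyperbox obtained by trimming with the hyperbox spanned by the medians of all sets of $n-t$ received vectors, and moves to the midpoint. Their Theorem~4.4 asserts convergence and approximation ratio $2\sqrt d$. (Numbering and comments refer to the arXiv version.)

This paper looks for a simpler proof of that theorem. The original proof cannot just be shortened. It uses that the true median lies in the convex hull of the subset medians, and that the longest edge of the hyperbox around the correct vectors halves in each round. Both statements fail in the plane.

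\subsection{Our contributions}

Let $f\le t$ be the actual number of Byzantine nodes.
\begin{enumerate}
\item We prove convergence for all $n,t,f,d$ with $t<n/3$. Instead of comparing the sorted views of pairs of nodes, we find two nearby points, one in every trimmed hyperbox and one in every median hyperbox.

\item We prove the ratio $2\sqrt d$ if $f=t$, $d=1$, or $n-t\le 2d-2$ (Theorem~\ref{thm:main}). This covers, for every $f$, the case $n\le d$ that \cite[Section~2.3]{source} names as its setting. The proof is one triangle inequality through the center of the covering ball, plus a look at a single subset median when $f<t$.

\item By a separate and longer argument, we prove the ratio $\sqrt d+5$ for all parameters (Theorem~\ref{thm:five}). This implies the stated bound for $d\ge25$ and improves on it for $d>25$.
\end{enumerate}

These results fall short of the theorem as printed, which does not assume $n\le d$. If $f<t$, $2\le d\le24$ and $n-t\ge 2d-1$ all hold, we prove convergence and the ratio $\sqrt d+\min\{5,\sqrt{1+(n-t)/2}\}$, but we neither prove nor refute the ratio $2\sqrt d$.

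\subsection{Organization}

Section~\ref{sec:prelim} recalls the geometric median and approximate agreement, and Section~\ref{sec:model} defines the ratio and the algorithm. Section~\ref{sec:theory} contains the two counterexamples and all proofs. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometric median}

All norms are Euclidean, and $x[l]$ is the $l$-th coordinate of $x\in\mathbb R^d$.

\begin{definition}[Geometric median]
For vectors $v_j$, $j\in A$, let $F_A(x)=\sum_{j\in A}\norm{x-v_j}$. We write $\Geo(A)$ for a minimizer of $F_A$. Ties are broken by an arbitrary fixed rule that all nodes share.
\end{definition}

A \emph{subgradient for $v$ at $x$} is a vector $p$ with
\[
\norm p\le1\qquad\text{and}\qquad x-v=\norm{x-v}\,p .
\]
It satisfies $\norm{x'-v}\ge\norm{x-v}+p\cdot(x'-x)$ for all $x'$. We use two classical facts; see Kuhn~\cite{kuhn}. Every minimizer of $F_A$ lies in the convex hull of the $v_j$. Moreover, $x$ is a minimizer if and only if there are subgradients $p_j$ for $v_j$ at $x$ with $\sum_{j\in A}p_j=0$. For the examples, recall also that non-collinear points have a unique median.

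\subsection{Multidimensional approximate agreement}

We use the communication model of~\cite{source}. There are $n$ nodes, of which $f\le t<n/3$ are Byzantine. Let $H$ be the set of correct nodes, and put
\[
k=n-t,\qquad\text{so that}\qquad |H|\ge k>2t .
\]
Rounds are synchronous. In each round, every correct node receives all correct vectors, including its own. Each Byzantine node chooses one vector per round and delivers it to any set of nodes. An algorithm \emph{converges} if the largest distance between correct vectors tends to $0$, so that it drops below any $\varepsilon>0$ after finitely many rounds.

\section{Model}\label{sec:model}

The definitions and the algorithm in this section are those of~\cite{source}.

\subsection{Approximation of the geometric median}

The \emph{true median} $\mu^*$ is $\Geo(H)$, taken over the inputs. Let $\Sgeo$ be the set of medians of all choices of $k$ vectors of the first round. It makes no difference to our proofs whether a silent Byzantine node is left out or is assigned an arbitrary vector.

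\begin{definition}[Approximation ratio]
Let $c$ and $r$ be the center and the radius of the smallest ball containing $\Sgeo$. An algorithm has approximation ratio at most $\lambda$ if, in every execution, every correct output $x$ satisfies $\norm{x-\mu^*}\le\lambda r$.
\end{definition}

\subsection{Hyperboxes}

A \emph{hyperbox} $X$ is a product of closed intervals $X[1],\dots,X[d]$. In a given round, $\TB$ is the smallest hyperbox containing the current correct vectors.

\begin{definition}[Local hyperboxes]
Suppose that node $i$ receives $m_i$ vectors. The interval $\TB_i[l]$ is spanned by their $l$-th coordinates after $m_i-k\le t$ values have been dropped at each end. The hyperbox $\GB_i$ is the smallest one containing the medians of all choices of $k$ received vectors.
\end{definition}

Thus $\TB_i[l]$ runs from the $k$-th largest to the $k$-th smallest received value. It is nonempty because $m_i<2k$.

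\begin{algorithm}[ht]
\caption{The hyperbox algorithm of~\cite{source}, at node $i$}\label{alg:box}
\begin{algorithmic}[1]
\For{each round}
\State broadcast $v_i$ and collect the vectors of this round
\State $v_i\gets$ the center of the hyperbox $\TB_i\cap\GB_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Our bounds on the ratio hold for the output after any positive number of rounds.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Convex hull and halving approaches}

We first show why new arguments are needed. Part (a) below contradicts \cite[Lemma~3.2]{source}, and part (b) contradicts the contraction claimed in the proof of \cite[Theorem~4.4]{source}. Neither contradicts the statement of that theorem.

\begin{proposition}\label{prop:examples}
Let $d=2$.
\begin{enumerate}
\item[(a)] The true median can lie outside the smallest hyperbox containing $\Sgeo$.
\item[(b)] A round of Algorithm~\ref{alg:box} can leave the longest edge of $\TB$ at the same positive length.
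\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $n=4$, $t=1$, $f=0$ and the inputs $(\pm3,0)$, $(\pm1,1)$. By the triangle inequality, $\mu^*$ is the crossing point $(0,3/4)$ of the diagonals. Every triple has, at one of the points $(\pm1,1)$, an angle with cosine $-2/\sqrt5$ or $-7/\sqrt{85}$. Both values are below $-1/2$, so the two unit vectors at that vertex have a sum of norm less than $1$, and the vertex is the median. Hence $\Sgeo=\{(\pm1,1)\}$.

(b) Take $n=28$ and $t=f=9$. Place nine correct vectors at the origin and five at each of $(1,\pm1/2)$, so that $\TB$ is a unit square. The unit vectors from the origin to the other ten points have a sum of norm $\sqrt{80}<9$, so the origin is the median. A node that hears no Byzantine node therefore moves to the origin. A node that also hears nine copies of $(1,0)$ has $\TB_i[1]=\{1\}$. The first edge of $\TB$ keeps its length $1$.
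\end{proof}

\subsection{Position of the true median}

It will be enough to know that $\mu^*$ is near $c$. The key observation is that, when we move roughly in a direction $e$, a subgradient can fail to gain in that direction only if it is almost parallel to $e$.

\begin{lemma}\label{lem:turn}
Let $e$ be a unit vector, and suppose that $y\cdot e\ge\rho\norm y>0$. Let $p$ and $q$ be subgradients for $v$ at $0$ and at $y$, with $q\cdot e\le p\cdot e$. Then the three numbers
\[
p\cdot e,\qquad q\cdot e,\qquad \delta=\frac{\norm{y-v}-\norm v}{\norm y}
\]
either all lie in $[\rho,1]$ or all lie in $[-1,-\rho]$. In particular, $(p-q)\cdot e\le1-\rho$.
\end{lemma}

\begin{proof}
Let $\gamma$ be either $p\cdot e$ or $q\cdot e$. From $y=\norm{y-v}\,q-\norm v\,p$ and $q\cdot e\le\gamma\le p\cdot e$ we get $\rho\le\delta\gamma$. Both factors lie in $[-1,1]$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:center}
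We have $\norm{c-\mu^*}\le\sqrt{1+k/2}\;r$. If $f=t$ or $d=1$, then $\norm{c-\mu^*}\le r$.
\end{lemma}

\begin{proof}
If $f=t$, then $\mu^*\in\Sgeo$. So let $f<t$, translate to $\mu^*=0$, assume $c\ne0$, and put $e=c/\norm c$. Choose subgradients $p_j$ at $0$, $j\in H$, with sum zero. Let $I$ consist of the $k$ correct nodes with the largest values $\gamma_j=p_j\cdot e$, and let
\[
\sigma=\sum_{j\in I}\gamma_j=-\sum_{j\in H\setminus I}\gamma_j\ \ge\ 0 .
\]
Every $j\in I$ has $\gamma_j\ge-\sigma$. Indeed, if $\gamma_j<0$, then $-\sigma$ is a nonempty sum of values that are at most $\gamma_j$.

Let $y=\Geo(I)$ and $\rho=k/(k+1)$. We claim that $y\cdot e\le\rho\norm y$. Suppose not, and choose subgradients $q_j$ at $y$, $j\in I$, with sum zero. Since $\sum_{j\in I}(p_j-q_j)\cdot e=\sigma\ge0$, the set $P=\{j\in I: q_j\cdot e\le p_j\cdot e\}$ is nonempty. Lemma~\ref{lem:turn}, applied with the parameter $y\cdot e/\norm y>\rho$, gives
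\[
\sigma<\frac{|P|}{k+1}\le\rho .
\]
Thus $\gamma_j>-\rho$ on $I$, and the same lemma gives $\gamma_j\ge\rho$ on $P$. Summing over $I$, we get $\sigma\ge|P|\rho-(k-1)\sigma$, that is, $\sigma\ge|P|/(k+1)$. This contradiction proves the claim.

As $y\in\Sgeo$, we conclude that
\[
r^2\ge\norm{y-c}^2\ge\norm y^2-2\rho\norm y\norm c+\norm c^2\ge(1-\rho^2)\norm c^2 ,
\]
and $1/(1-\rho^2)=(k+1)^2/(2k+1)\le1+k/2$. If $d=1$, the claim forces $y\cdot e\le0$, and so $r\ge\norm c$.
\end{proof}

\subsection{Hyperbox approach}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:box} is well defined and converges: each round multiplies the length of the diagonal of $\TB$ by at most $\frac34+\frac{t}{2k}<1$. Its approximation ratio is at most $\sqrt d+\sqrt{1+k/2}$, and at most $\sqrt d+1$ if $f=t$ or $d=1$. In particular, the ratio is at most $2\sqrt d$ if $f=t$, $d=1$, or $n-t\le2d-2$.
\end{theorem}

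\begin{proof}
We check in turn that the update exists, that it contracts, and that it stays near $\mu^*$.

\textbf{Nonempty intersection.}
Fix a correct node $i$ and a coordinate $l$. The median of the $k$ received vectors that are lowest in this coordinate is not above the upper end of $\TB_i[l]$. The median of the $k$ highest is not below the lower end. Hence $\GB_i[l]$ meets $\TB_i[l]$. Also $\TB_i\subseteq\TB$, because at least $k$ received values lie in $\TB[l]$. So $\TB$ never grows.

\textbf{Convergence.}
Fix a round, and let $D$ be the length of the diagonal of $\TB$. Fix a set $C$ of $k$ correct nodes, and let $g$ and $\nu$ be the median and the mean of their current vectors. Then $g\in\GB_i$ for every correct $i$. Choose subgradients $p_j$ at $g$ with sum zero. Then
\[
k(g-\nu)=\sum_{j\in C}\norm{g-v_j}\,p_j=\sum_{j\in C}\Bigl(\norm{g-v_j}-\frac D2\Bigr)p_j .
\]
All the distances lie in $[0,D]$, so $\norm{g-\nu}\le D/2$.

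Next, drop the $t$ lowest and the $t$ highest values of $C$ in each coordinate. Since $k>2t$, the remaining values span a nonempty hyperbox. Let $h$ be its point nearest to $\nu$. Every correct node $i$ receives all of $C$ and drops at most $t$ values at each end, so $h\in\TB_i$. If $h[l]\ne\nu[l]$, then at most $t$ values of $C$ lie strictly on the same side of $h[l]$ as $\nu[l]$. Hence $|h[l]-\nu[l]|$ is at most $t/k$ times the length of $\TB[l]$. Altogether,
\[
\norm{g-h}\le\Bigl(\frac12+\frac tk\Bigr)D .
\]

Now write $\TB[l]=[a,b]$, and let $u\le u'$ be the numbers $g[l],h[l]$ in increasing order. For every correct $i$, the lower end of $\TB_i[l]\cap\GB_i[l]$ lies in $[a,u']$ and its upper end lies in $[u,b]$. All new correct values therefore lie in $[\frac{a+u}2,\frac{u'+b}2]$, an interval of length $\frac12(b-a)+\frac12|g[l]-h[l]|$. By the triangle inequality, the new diagonal has length at most
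\[
\frac{D+\norm{g-h}}2\le\Bigl(\frac34+\frac t{2k}\Bigr)D .
\]

\textbf{Distance to the true median.}
The cube $c+[-r,r]^d$ contains $\Sgeo$, and hence every $\GB_i$ of the first round. So it contains all correct vectors after that round. As $\TB$ never grows, it contains all later ones too. Every such vector $x$ satisfies
\begin{equation}\label{eq:triangle}
\norm{x-\mu^*}\le\sqrt d\,r+\norm{c-\mu^*},
\end{equation}
and Lemma~\ref{lem:center} completes the proof.
\end{proof}

\subsection{Arbitrarily many nodes}

The next theorem removes the dependence on $n$. It is not needed in the setting $n\le d$. We start from a subset median $y$ and exchange inputs that lie behind $y$, as seen from $\mu^*$, for inputs that do not. If the ball were far from $\mu^*$, this would push the median out of it.

\begin{theorem}\label{thm:five}
For all parameters, $\norm{c-\mu^*}\le5r$. Hence Algorithm~\ref{alg:box} has approximation ratio at most $\sqrt d+5$, which is at most $2\sqrt d$ for $d\ge25$.
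\end{theorem}

\begin{proof}
By~\eqref{eq:triangle}, only the first claim needs proof, and we may assume $f<t$. Translate to $\mu^*=0$ and suppose that $\norm c>5r$. Put
\[
e=c/\norm c,\qquad \alpha=\arcsin\tfrac15,\qquad \rho=\cos2\alpha=\tfrac{23}{25}.
\]
Every $x\in\Sgeo$ has $\norm x>4r$ and makes an angle of at most $\alpha$ with $e$. Choose subgradients $p_j$ at $0$, $j\in H$, with sum zero.

\textbf{The first subset.}
Let $U=\{j\in H: p_j\cdot e\ge-1/5\}$. For $j\in H\setminus U$, the angle between $-p_j$ and $e$ is less than $\pi/2-\alpha$, so $p_j\cdot x<0$ for all $x\in\Sgeo$. It follows that $|U|>k$. Otherwise we could take $U\subseteq I\subsetneq H$ with $|I|=k$, and $x=\Geo(I)$ would satisfy
\[
F_I(x)-F_I(0)\ge\sum_{j\in I}p_j\cdot x=-\sum_{j\in H\setminus I}p_j\cdot x>0 .
\]

Now let $I$ consist of the $k$ members of $U$ with the smallest $v_j\cdot e$, and put $R=U\setminus I$ and $y=\Geo(I)$. Scale so that $\norm y=1$; then $4r<1$. For $j\in U$, either $v_j=0$ or the angle between $v_j$ and $y$ is at least $\pi/2-2\alpha$. Hence $\varphi_j(\tau)=\norm{\tau y-v_j}$ satisfies
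\begin{equation}\label{eq:ray}
\varphi_j(\tau)>0\quad\text{and}\quad\varphi_j(\tau)\ge\rho\,\varphi_j(0)\qquad(j\in U,\ \tau>0).
\end{equation}
In particular, the subgradients $q_j$ at $y$, $j\in U$, are unique, and $\sum_{j\in I}q_j=0$. Since $y$ lies in the convex hull of the inputs of $I$, every $j\in R$ has $q_j\cdot e\le0$, and thus $q_j\cdot y\le1/5$. Consequently the vector
\[
W=\sum_{j\in U}(q_j-p_j)=\sum_{j\in R}q_j+\sum_{j\in H\setminus U}p_j
\]
satisfies $W\cdot e\le0$ and $W\cdot y\le|R|/5$. Each term $(q_j-p_j)\cdot y$ is nonnegative by convexity.

\textbf{Inputs behind $y$.}
Let $e'=2(y\cdot e)e-y$ be the reflection of $y$ in the axis $e$. It is a unit vector with $y\cdot e'\ge\rho$ and $\norm{e'-e}\le\alpha<1/4$. From $W\cdot e\le0$ we get
\[
0\le W\cdot y\le-W\cdot e'=\sum_{j\in U}(p_j-q_j)\cdot e' .
\]
So $P=\{j\in U: q_j\cdot e'\le p_j\cdot e'\}$ is nonempty, and Lemma~\ref{lem:turn} gives $W\cdot y\le(1-\rho)|P|\le|P|/5$. With $N=\min\{|P|,|R|\}\ge1$, we have
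\begin{equation}\label{eq:W}
W\cdot y\le N/5 .
\end{equation}
For $j\in P$, the negative alternative of Lemma~\ref{lem:turn} would give $p_j\cdot e<-\rho+1/4<-1/5$, contrary to $j\in U$. So the positive alternative holds. It gives $q_j\cdot e>\rho-1/4>0$, and hence $P\subseteq I$. Together with convexity, it also gives
\begin{equation}\label{eq:lower}
\varphi_j(4)-\varphi_j(1)\ge3\bigl(\varphi_j(1)-\varphi_j(0)\bigr)\ge3\rho\qquad(j\in P).
\end{equation}

\textbf{Growth along the ray.}
Let $j\in U$. For $\tau>0$ we have $\varphi_j''(\tau)=\beta_j^2/\varphi_j(\tau)^3$, where $\beta_j$ is the distance from $v_j$ to the line $\mathbb Ry$. For $0<\tau\le1\le\tau'$, convexity and~\eqref{eq:ray} give $\varphi_j(\tau)\le\max\{\varphi_j(0),\varphi_j(\tau')\}\le\varphi_j(\tau')/\rho$. Since $\rho^{-3}<9/7$, it follows that
\[
\varphi_j''(\tau')\le\frac97\int_0^1\varphi_j''(\tau)\,d\tau\le\frac97\,(q_j-p_j)\cdot y .
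\]
Taylor's formula at $\tau=1$ now yields
\begin{equation}\label{eq:upper}
\varphi_j(4)-\varphi_j(1)\le3\,q_j\cdot y+\frac{81}{14}\,(q_j-p_j)\cdot y\qquad(j\in U).
\end{equation}

\textbf{The second subset.}
Choose $P'\subseteq P$ and $R'\subseteq R$, both of size $N$. Let $J=(I\cup R')\setminus P'$ and $z=\Geo(J)\in\Sgeo$. Sum~\eqref{eq:upper} over $I\cup R'$, subtract~\eqref{eq:lower} for $j\in P'$, and apply~\eqref{eq:W}:
\[
F_J(4y)-F_J(y)\le\Bigl(\frac35+\frac{81}{70}-\frac{69}{25}\Bigr)N=-\frac{351}{350}\,N<-N .
\]
On the other hand, $F_I(z)\ge F_I(y)$, the function $F_J-F_I$ is $2N$-Lipschitz, and $\norm{z-y}\le2r$. Therefore
\[
F_J(z)-F_J(y)\ge-4rN>-N .
\]
So $F_J(4y)<F_J(z)$, although $z$ minimizes $F_J$. This contradiction proves the theorem.
\end{proof}

\section{Related work}\label{sec:related}

\textbf{Hyperbox algorithms.}
Cambus and Melnyk~\cite{centroid} introduced the hyperbox method and the approximation ratio for the mean. In that case the true mean is an average of subset means, so the convex hull property does hold. Cambus et al.~\cite{source} carried the method over to the geometric median. The algorithm, the target bound and the argument for nonempty intersection are theirs, as is the idea of enclosing the median hyperbox in a cube. We know of no other proof of their theorem.

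\textbf{Approximate agreement.}
Discarding extreme values goes back to Dolev et al.~\cite{dolev}. Charron-Bost, F\"ugger and Nowak~\cite{midpoint} analyze the midpoint rule by means of a value that two nodes have in common. The last step of our convergence proof is that argument, with the two points $g$ and $h$ in place of a common value.

\textbf{Geometric median and covering balls.}
Minsker~\cite[Lemma~2.1]{minsker} shows that a ball containing a sufficient majority of the inputs is close to their median, by testing optimality in the direction of the ball's center. We borrow this test direction. Our ball contains subset medians and may contain no input, so his lemma does not apply. Cambus et al.~\cite{meb} compare the median with the smallest ball around the correct inputs, which is a different benchmark. For that benchmark, Milentijevi\'c and Schmid~\cite{ball} handle $f<t$ by using all subsets of size \emph{at least} $n-t$. If $\Sgeo$ were defined in this way, \eqref{eq:triangle} would give the ratio $\sqrt d+1$ for all parameters. That change can enlarge $r$, so we have kept the definition of~\cite{source}.

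\section{Conclusion}\label{sec:conclusion}

The hyperbox algorithm converges because a point common to all median hyperboxes and a point common to all trimmed hyperboxes are both near a mean of correct vectors. Its error is at most $\sqrt d\,r$ plus the distance from the true median to the center of the covering ball. Our bounds on that distance give the ratio $2\sqrt d$ except when $f<t$, $2\le d\le24$ and $n-t\ge2d-1$ all hold, and this case remains open. Replacing the constant $5$ in Theorem~\ref{thm:five} by $\kappa$ would settle every $d\ge\kappa^2$, so it would be useful to know the best such constant.

\end{document}
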